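# On Zero-Error Capacity of Almost All Graphs with One Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $q$-ary channels with $m$ memories in which only one pair of input blocks, $u$ and $v$, is distinguishable. Cao, Chen and Bai constructed a code of explicit rate $R$ for each such channel, and proved it optimal when $u$ or $v$ is constant. We prove that the zero-error capacity equals $R$ whenever no overlap of $u$ and $v$, with themselves or with each other, is longer than $(m+1)/57$. This determines the capacity of all graphs with one edge except for a fraction of at most $11q^{-(m+1)/57}$. For every graph with one edge we show that the capacity is at most $4R$, and that 4 cannot be replaced by a constant below $\log_2 3$. For the unsolved binary graph $G(001,100)$, we narrow the known interval from about $[0.346,0.406]$ to $[0.3569,0.3999]$; its exact capacity remains open.

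**Index Terms:** zero-error capacity, graph with one edge, channel with memory, periods of strings.

## I. Introduction

Let $\mathcal X$ be an alphabet of size $q\ge2$, let $m\ge1$, and put $L=m+1$. A channel with $m$ memories is described by a graph on $\mathcal X^L$ whose edges join the input blocks that cannot produce the same output. We consider the graph $G(u,v)$ whose only edge is $uv$. Two input sequences are then distinguishable exactly when one contains $u$ at a coordinate where the other contains $v$. The zero-error capacity is the exponential growth rate of the largest set of pairwise distinguishable sequences. Logarithms are to base 2.

Shannon [1] posed the problem for memoryless channels in 1956, and Lovász [2] solved the pentagon in 1979. Ahlswede, Cai and Zhang [3] introduced the model with memory in 1998. Their work, together with that of Cohen, Fachini and Körner [4] and of Cao *et al.* [5], settled the binary channels with one memory.

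For arbitrary $q$ and $m$, Cao, Chen and Bai [6] constructed in 2024 a *quasi 2-code* for $G(u,v)$, made of the concatenations of two strings. We denote its rate by $R$. They proved that it is the best code of this form, and that it achieves capacity if $u$ or $v$ is constant. The latter condition holds for a fraction of at most $2q^{-m}$ of the graphs. They also proved optimality in ten of the eleven binary cases with $m=2$, and asked for a general upper bound. In 2026, Wu *et al.* [7] determined the capacity of the star graphs in which one block is adjacent to all the others.

We show that, as $m$ grows, the code of [6] is optimal among all codes for almost every graph with one edge, and that it is always within a factor of four of optimal. An *overlap* is a string of length less than $L$ that is a suffix of $s$ and a prefix of $t$, where $s,t\in\{u,v\}$. It is a *cross overlap* if $s\ne t$. Let $\ell$ be the larger of the lengths of the longest common prefix and the longest common suffix of $u$ and $v$. Table I lists the results. The main one is Theorem 2.

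**Table I. Results on $C=C(G(u,v))$**

| Graphs | Result | Reference |
|---|---|---|
| No cross overlap longer than $\ell$ (includes constant $u$) | $C=R$ | Theorem 1 |
| No overlap longer than $L/57$ | $C=R$ | Theorem 2, Corollary 1 |
| All graphs with one edge | $R\le C\le4R$ | Theorem 3 |
| A binary family of period 3 | $C/R\to\log3$ as $m\to\infty$ | Theorem 4 |
| $G(001,100)$ | $0.3569<C<0.3999$ | Theorem 5 |

## II. Zero-Error Codes and Overlaps

Coordinates start at 0, and $|w|$ is the length of a string $w$. The letters $s,t$ denote elements of $\{u,v\}$, and $\bar s$ is the element other than $s$. We say that $s$ *occurs at* $i$ in $x$ if $x_i\cdots x_{i+L-1}=s$.

**Definition 1.** Two sequences are *distinguishable at* $i$ if $u$ occurs at $i$ in one and $v$ occurs at $i$ in the other. A *code* of length $n$ is a subset of $\mathcal X^n$ in which any two sequences are distinguishable at some coordinate. Let $M(n)$ be the largest size of such a code. The *zero-error capacity* is
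$$C=\lim_{n\to\infty}\frac1n\log M(n).$$

The limit exists because $M(n+n')\ge M(n)M(n')$. Reversing $u$ and $v$ preserves $C$, so we may assume that their longest common prefix has length $\ell$. Put $r=L-\ell\ge1$.

For positive integers $n_1,\dots,n_T$, let $\rho(n_1,\dots,n_T)=-\log x^*$, where $x^*$ is the positive root of $\sum_jx^{n_j}=1$. This is the exponential growth rate of the number of ways to concatenate $T$ blocks of these lengths [8, Lemma 4.5].

A positive integer $p$ is a *period* of $w$ if $w_i=w_{i+p}$ whenever both are defined. In particular, every $p\ge|w|$ is a period.

**Definition 2.** Let $a_s$ be the least period of $s$ that is at least $r$, and put
$$R=\rho(a_u,a_v),\qquad \xi=2^{-R},\qquad p_s=\xi^{a_s}.$$
Let $D(s,t)$ consist of all $d\ge L$, together with those $1\le d<L$ for which the suffix of $s$ of length $L-d$ is a prefix of $t$. Put $d_{st}=\min D(s,t)$. An element of $D(s,t)$ is *short* if it is less than $r$.

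Thus $r\le a_s\le L$ and $p_u+p_v=1$. If $s$ occurs at $i$ and $t$ occurs at $i+d>i$ in one sequence, then $d\in D(s,t)$. The set $D(s,s)$ is the set of periods of $s$. The sets $D(s,t)$ encode the correlations of Guibas and Odlyzko [9].

**Lemma 1.**

1. (Fine and Wilf [10].) If $w$ has periods $p,p'$ and $|w|\ge p+p'$, then $w$ has period $\gcd(p,p')$.
2. Suppose that $w$ has period $p$, and that some substring of $w$ of length $p$ has a period $g$ dividing $p$. Then $w$ has period $g$.

Part 2 follows by moving each coordinate into that substring by a multiple of $p$.

**Lemma 2.**

1. The least element of $D(s,t)$ that is not short is $a_s$. In particular, $d_{st}\le a_s$.
2. If $d\in D(s,t)$ is short, then $d\notin D(s,\bar t)\cup D(\bar s,t)$.
3. Let $d\in D(s,t)$ with $d<L$, and let $w$ be the corresponding overlap. For $p\ge1$, we have $d+p\in D(s,t)$ if and only if $p$ is a period of $w$.

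*Proof:* For $r\le d<L$, the prefixes of $u$ and $v$ of length $L-d$ agree. Hence $D(s,t)$ and $D(s,s)$ have the same elements from $r$ on, which gives Part 1. If Part 2 failed, then $u$ and $v$ would share a prefix or a suffix of length $L-d>\ell$. In Part 3, both conditions hold if $p\ge|w|$. Otherwise both say that the prefix and the suffix of $w$ of length $|w|-p$ agree. ∎

**Lemma 3 (from [6, Theorem 1]).** $C\ge R$.

*Proof:* We recall the construction. Let $P$ be the longest common prefix of $u$ and $v$, and let $B_s$ be the prefix of $s$ of length $a_s$. Since $a_s$ is a period of $s$ and $L-a_s\le\ell$, the string $B_sP$ starts with $s$, and hence with $P$. Take any concatenation of blocks $B_u,B_v$ followed by $P$. By induction from the right, $s$ occurs at the start of each block $B_s$. Two different lists of blocks with the same total length therefore give sequences that are distinguishable where the lists first differ. ∎

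A *labeling* is a finite or infinite sequence $z$ with entries in $\{u,v\}$. It *fits* $x$ if $z_i=s$ whenever $z_i$ is defined and $s$ occurs at $i$ in $x$. Part 1 of the next lemma is a form of Shannon's fractional packing bound [1]. Part 2 is the deletion argument used in [6].

**Lemma 4.**

1. If a random infinite labeling fits each $x\in\mathcal X^n$ with probability at least $\varepsilon>0$, then $M(n)\le1/\varepsilon$.
2. Fix $T$ labelings of lengths $n_1,\dots,n_T$. If every sufficiently long sequence is fitted by one of them, then $C\le\rho(n_1,\dots,n_T)$.

*Proof:* Two sequences fitted by $z$ are not distinguishable at any coordinate where $z$ is defined. In Part 1, the events of fitting the different codewords are therefore disjoint. In Part 2, the codewords fitted by the $j$th labeling remain pairwise distinguishable after their first $n_j$ symbols are deleted. Hence $M(n)\le\sum_jM(n-n_j)$ for large $n$, which gives the bound. ∎

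## III. Capacity of Graphs with One Edge

We first give two conditions under which $C=R$. We then bound $C/R$ for all graphs, and exhibit families for which this ratio stays away from one.

### A. Optimality of the quasi 2-code

**Theorem 1.** For every $G(u,v)$, we have $C\le\rho(d_{uv},d_{vu})$. If no cross overlap is longer than $\ell$, then $C=R$.

*Proof:* Consider the all-$u$ labeling of length $d_{uv}$ and the all-$v$ labeling of length $d_{vu}$. If neither fits $x$, then $v$ occurs at some $i<d_{uv}$ and $u$ occurs at some $j<d_{vu}$. If $j<i$, then $i-j$ is an element of $D(u,v)$ smaller than $d_{uv}$, which is impossible. The case $i<j$ is excluded in the same way. Lemma 4(2) gives the bound.

If no cross overlap is longer than $\ell$, then $d_{uv}=a_u$ and $d_{vu}=a_v$ by Lemma 2(1). The bound then matches Lemma 3. ∎

**Example 1.** If $u$ is constant, each cross overlap is a common prefix or a common suffix of $u$ and $v$. Thus Theorem 1 contains [6, Theorem 2]. It also applies whenever $u$ and $v$ differ only in their last symbol. For instance, $C(G(001001,001000))=\rho(3,4)$.

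The hypothesis of Theorem 1 can be violated by an overlap of a single symbol. The main theorem tolerates overlaps whose length is proportional to $L$. Define
$$\Delta=\sum_{s,t\in\{u,v\}}(a_s-d_{st}),\qquad a=\min\{a_u,a_v\}.$$
All four terms of $\Delta$ are nonnegative.

**Theorem 2.** If $14\Delta\le a$, then $C(G(u,v))=R$.

To see the difficulty, give each coordinate an independent label, equal to $s$ with probability $p_s$. An occurrence of $s$ then costs a factor $\xi^{a_s}$ in the probability of fitting. If the next occurrence is always at least $a_s$ coordinates away, that probability is at least $\xi^n$, as required. Short distances allow too many occurrences. However, by Lemma 2(2), one occurrence determines the other at a short distance. We will make up the loss by correlating the labels at these distances.

Two lemmas prepare for this. The first adapts the familiar decomposition of the periods of a string into arithmetic progressions [11].

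**Lemma 5.** If $d_{st}<r$, the short elements of $D(s,t)$ form a union of progressions
$$F=\{\delta,\delta+\pi,\dots,\delta+(K-1)\pi\},$$
where $\pi$ is the least period of the overlap of length $L-\delta$. Their weights $e_F=a_s-\delta$ satisfy
$$(K-1)\pi<e_F\le K\pi, \tag{1}$$
and these weights sum to at most $2(a_s-d_{st})$.

*Proof:* Let $\delta$ be the least short element not yet covered. Let $w$ be its overlap, let $\pi$ be the least period of $w$, and take $K$ maximal with $\delta+(K-1)\pi<r$. By Lemma 2(3), every $\delta+j\pi$ with $j\ge0$ lies in $D(s,t)$. The element $\delta+K\pi$ is not short, so it is at least $a_s$. Together with $r\le a_s$, this proves (1).

Suppose that the next progression starts at $\delta+p$. Then $p$ is a period of $w$. It is not a multiple of $\pi$, because $\delta+p$ is short and was not covered. Hence $p>\pi$, and Lemma 1(1) gives $p+\pi>|w|$. It follows that $p>|w|/2\ge e_F/2$. The next weight, $e_F-p$, is therefore less than $e_F/2$. The first weight is $a_s-d_{st}$, so the bound on the sum follows. ∎

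We call $(s,t)$ the *type* of $F$. A number $d=\delta+j\pi$ with $|j|<K$ is *bad for* $F$ if
$$d\in D(s,\bar t)\cup D(\bar s,t).$$

**Lemma 6.** No element of $F$ is bad for $F$, and at most two numbers are bad for $F$.

*Proof:* The first assertion is Lemma 2(2). Thus every bad number is less than $\delta$. Let $w$ be the overlap of length $L-\delta$ that defines $F$.

Suppose that two bad numbers $d<d'$ lie in $D(s,\bar t)$. Let $w'$ be the suffix of $s$ of length $L-d$. By Lemma 2(3), it has period $p=d'-d$. This is a multiple of $\pi$, and $p<(K-1)\pi<e_F\le|w|$. Since $w$ is a suffix of $w'$ and has period $\pi$, Lemma 1(2) shows that $w'$ has period $\pi$. Then $\delta-d$ is also a period of $w'$, so $\delta\in D(s,\bar t)$. This contradicts Lemma 2(2).

Hence $D(s,\bar t)$ contains at most one bad number. The same argument applies to $D(\bar s,t)$, with $w'$ the prefix of $t$ of length $L-d$ and $w$ a prefix of $w'$. ∎

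*Proof of Theorem 2:* If $\Delta=0$, the result follows from Theorem 1. Assume $\Delta>0$. For all $s,t$,
$$d_{st}\ge a_s-\Delta\ge13\Delta. \tag{2}$$
Collect the progressions of all four types, and let $E$ be their total weight. Lemma 5 gives $0<E\le2\Delta$. For each progression,
$$(K-1)\pi<\Delta,\qquad \delta\ge13\Delta. \tag{3}$$

*Step 1: A random partition of the integers.* Choose one progression $F$, with probability $e_F/E$. Let its type be $(s,t)$ and its parameters be $\delta,\pi,K$. Choose $\theta\in\{0,\dots,2\delta-1\}$ and $\theta'\in\{0,\dots,K\pi-1\}$ uniformly and independently.

Call an integer $i$ *left* if $(i+\theta)\bmod2\delta<\delta$, and *right* otherwise. The left integers form intervals of length $\delta$. Put two left integers in the same *cell* if they lie in the same such interval, are congruent modulo $\pi$, and have the same value of $\lfloor(i+\theta')/(K\pi)\rfloor$. Put each right integer $i'$ in the cell of the left integer $i'-\delta$.

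Next, color the left integers independently and uniformly with three colors. For a right integer $i'$, forbid the color of $i'-d$ whenever $d$ is bad for $F$ and $i'-d$ is left. By Lemma 6, some color remains. Give $i'$ the first remaining color.

A *group* is the set of integers of one color in one cell. It has a left part and a right part, either of which may be empty. For any sequence $x$, the groups have two properties.

- Each part contains at most one coordinate at which $u$ or $v$ occurs. Indeed, its diameter is at most $(K-1)\pi$, which by (2) and (3) is less than the distance between any two occurrences.
- If both parts contain an occurrence, the two occurring strings are $(s,t)$ or $(\bar s,\bar t)$, from left to right. Indeed, their distance is $\delta+j\pi$ with $|j|<K$, and it is not bad because the colors agree.

*Step 2: The labeling.* Independently for each group, draw a pair $(Y,Y')\in\{u,v\}^2$ in which both entries have distribution $(p_u,p_v)$ and
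$$\Pr(Y=s,\ Y'=t)=\min\{p_s,p_t\}.$$
The marginals then force $\Pr(Y=\bar s,\ Y'=\bar t)=\min\{p_{\bar s},p_{\bar t}\}$. Label the left part by $Y$ and the right part by $Y'$. Let $Z$ be the resulting labeling of the nonnegative integers. Since $\max\{p_u,p_v\}=\xi^a$, each of the two probabilities above is at least $\xi^{-a}$ times the product of its marginals.

Fix $x\in\mathcal X^n$. We claim that $Z$ fits $x$ with probability at least $\xi^n$. This is clear if neither $u$ nor $v$ occurs in $x$. Otherwise, let the occurrences be $s_1,\dots,s_J$, at coordinates $i_1<\dots<i_J$. Let $N$ be the number of groups containing two of them. Given the choices in Step 1, the two properties show that $Z$ fits $x$ with probability at least $\xi^{\sum_ka_{s_k}-aN}$. By Jensen's inequality,
$$\Pr(Z\text{ fits }x)\ge\xi^{\sum_ka_{s_k}-a\,\mathbb EN}. \tag{4}$$

*Step 3: Each short gap is compensated.* Put $g_k=i_{k+1}-i_k$. If $g_k$ is not short, then $a_{s_k}\le g_k$ by Lemma 2(1).

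If $g_k$ is short, write $g_k=\delta+j\pi$, with $0\le j<K$, in a progression $F$ of type $(s_k,s_{k+1})$. Suppose that $F$ is chosen in Step 1. The coordinates $i_k$ and $i_k+j\pi$ are then left integers of one cell with probability
$$\frac{\delta-j\pi}{2\delta}\Bigl(1-\frac jK\Bigr)\ge\frac6{13}\Bigl(1-\frac jK\Bigr),$$
by (3). In that event $i_{k+1}$ also lies in this cell. Since $g_k$ is not bad, the color of $i_{k+1}$ is independent of the color of $i_k$, and the two agree with probability $1/3$.

By (1), we have $e_F(1-j/K)\ge e_F-j\pi=a_{s_k}-g_k$. Therefore $i_k$ and $i_{k+1}$ lie in one group with probability at least
$$\frac{e_F}{E}\cdot\frac2{13}\Bigl(1-\frac jK\Bigr)\ge\frac{a_{s_k}-g_k}{13\Delta}\ge\frac{a_{s_k}-g_k}{a}.$$
A group contains at most two occurrences, so different indices $k$ contribute different groups to $N$. Thus
$$a\,\mathbb EN\ge\sum_{k<J}\max\{a_{s_k}-g_k,0\},$$
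and
$$\sum_{k=1}^Ja_{s_k}-a\,\mathbb EN\le\sum_{k<J}g_k+a_{s_J}\le(n-L)+L=n.$$
The claim follows from (4). Lemma 4(1) now gives $M(n)\le2^{nR}$, and Lemma 3 completes the proof. ∎

**Corollary 1.** If no overlap is longer than $L/57$, then $C=R$. Consequently, among the graphs with one edge on $\mathcal X^L$, the fraction with $C\ne R$ is at most $11q^{-L/57}$.

*Proof:* Under the hypothesis, $56L/57\le d_{st}\le a_s\le L$ for all $s,t$. Hence $14\Delta\le56L/57\le a$, and Theorem 2 applies.

Now choose $u,v\in\mathcal X^L$ uniformly and independently. For each of the four types $(s,t)$ and each $1\le j<L$, there is an overlap of that type and length $j$ with probability $q^{-j}$. For $s=t$, this holds because exactly $q^{L-j}$ strings have period $L-j$. An overlap longer than $L/57$ therefore exists with probability at most
$$4\sum_{j>L/57}q^{-j}\le8q^{-L/57}.$$
Conditioning on $u\ne v$ multiplies this bound by at most $4/3$. ∎

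### B. An upper bound for every graph with one edge

**Theorem 3.** For every $G(u,v)$, we have $R\le C\le4R$.

Put $h=\min\{r,\lceil L/2\rceil\}$, and let $\pi_s$ be the least period of $s$. Divide the coordinates into consecutive *windows* of length $h$. Two coordinates in one window are at distance less than $r$ and less than $L/2$. In this subsection, a *class* is the intersection of a window with a residue class modulo $\pi_u$.

**Lemma 7.** The following hold in every sequence.

1. The distance between two occurrences of $s$ in one window is a multiple of $\pi_s$.
2. No class contains both an occurrence of $u$ and an occurrence of $v$.
3. If $\pi_u\le\pi_v$ and $\min\{d_{uv},d_{vu}\}<h$, then the occurrences in each window meet at most two classes.

*Proof:* In Part 1, the distance $d$ is a period of $s$ with $\pi_s\le d<L/2$, so Lemma 1(1) applies. In Part 2, the distance between the two occurrences would be a period of $u$ and also a short element of $D(u,v)$ or $D(v,u)$. This contradicts Lemma 2(2).

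For Part 3, the occurrences of $u$ in the window meet at most one class by Part 1. We may therefore suppose that those of $v$ meet at least two. By Part 1, this implies $\pi_v<L/2$ and $\pi_u\nmid\pi_v$. We then have the following fact:

$(*)$ No substring of $u$ of length at least $\pi_u+\pi_v$ has period $\pi_v$.

Otherwise, the two parts of Lemma 1 would give $u$ the period $\gcd(\pi_u,\pi_v)<\pi_u$.

By hypothesis, some cross overlap is longer than $L/2$. It is a substring of both $u$ and $v$, so $(*)$ gives $L/2<\pi_u+\pi_v\le2\pi_v$. Hence $v$ occurs exactly twice in the window, at coordinates $j$ and $j+\pi_v$. The sequence has period $\pi_v$ on the interval $[j,j+\pi_v+L)$.

Suppose that $u$ also occurs in the window, at $i$. Then $i$ is at distance less than $L/2$ from both $j$ and $j+\pi_v$. So $[i,i+L)$ either lies inside that interval or meets it in more than $L/2+\pi_v$ coordinates. In both cases the intersection has length at least $\pi_u+\pi_v$, contrary to $(*)$. The window thus contains only the two occurrences of $v$. ∎

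*Proof of Theorem 3:* The lower bound is Lemma 3. Put $b=\max\{a_u,a_v\}$, so that $R\ge1/b$.

Suppose first that $b\le2h$. By symmetry, assume $\pi_u\le\pi_v$. If $d_{uv},d_{vu}\ge h$, Theorem 1 gives $C\le1/h$. Otherwise, give each class an independent uniform label. By Lemma 7, this labeling fits each $x\in\mathcal X^n$ with probability at least $4^{-\lceil n/h\rceil}$. In either case,
$$C\le2/h\le4/b\le4R.$$

Now suppose that $b>2h$. Since $b\le L$, we have $h=r$. By symmetry, assume $b=a_v$. For either string $s$, if $\pi_s\ge r$ then $a_s=\pi_s$. If $\pi_s<r$, some multiple of $\pi_s$ lies in $[r,2r)$, so $a_s<2r$.

It follows that $\pi_v=a_v$, so $v$ occurs at most $n/a_v+1$ times in any $x\in\mathcal X^n$. The occurrences of $u$ meet at most $2n/a_u+1$ classes. Indeed, if $\pi_u\ge r$, they are at least $a_u$ apart. If $\pi_u<r$, they meet at most one class per window, and $h>a_u/2$.

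Label the classes independently with distribution $(p_u,p_v)$. By Lemma 7(2), this labeling fits $x$ with probability at least
$$p_u^{2n/a_u+1}p_v^{n/a_v+1}\ge\xi^{3n+2L}.$$
Lemma 4(1) gives $C\le3R$ in this case. ∎

### C. Graphs for which the quasi 2-code is not optimal

For $k\ge3$, let $\omega_k(j)$ be the largest number of vectors in $\mathbb Z_k^j$ such that any two differ by $\pm1$ in some coordinate. Put $\Theta_k=\lim_{j\to\infty}\omega_k(j)^{1/j}$. In the usual convention, where edges denote confusability, this is the Shannon capacity of the complement of the $k$-cycle.

**Theorem 4.** Let $L\ge k\ge3$. Define $u,v\in\{0,1\}^L$ by setting $u_i=1$ exactly when $i\equiv0\pmod k$, and $v_i=1$ exactly when $i\equiv1\pmod k$. Then
$$\frac{\log\Theta_k}{L+k-1}\le C\le\frac{\log\Theta_k}{L-k+1}.$$
For fixed $k$, the ratio $C/R$ tends to $\log\Theta_k$ as $L\to\infty$.

*Proof:* For $\phi\in\mathbb Z_k$, take the binary string of length $L+k-1$ whose ones are at the coordinates congruent to $\phi$. The strings for $\phi$ and $\phi+1$ are distinguishable at the coordinate in $\{0,\dots,k-1\}$ congruent to $\phi$. Concatenating such strings gives $M(j(L+k-1))\ge\omega_k(j)$, which proves the lower bound.

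For the upper bound, assign the *phase* $i\bmod k$ to an occurrence of $u$ at $i$, and the phase $(i+1)\bmod k$ to an occurrence of $v$ at $i$. In both cases, the phase is the residue of the coordinates of the ones in that occurrence. Two occurrences at distance at most $L-k$ share at least $k$ symbols, so they have the same phase.

Divide the coordinates into intervals of length $L-k+1$. For each codeword, record the phase of the occurrences starting in each interval, using 0 if there are none. Distinguishable codewords have records that differ by $\pm1$ somewhere. Hence $M(n)\le\omega_k(\lceil n/(L-k+1)\rceil)$.

Finally, $\ell<k$, so $1/L\le R\le1/(L-k+1)$. This gives the limit. ∎

**Remark 1.** Since $\Theta_3=3$, the constant in Theorem 3 cannot be smaller than $\log3$. Moreover, $\Theta_5=\sqrt5$ [2], and $\Theta_k>2$ for every odd $k$ [12]. Each odd $k$ therefore gives an infinite family with $C>R$. Knowing the capacities of all binary graphs with one edge would determine the Shannon capacities of the complements of all odd cycles.

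## IV. The Remaining Binary Channel with Two Memories

Up to symmetry, the only binary graph with one edge and $m=2$ left unsolved in [6] is $G(001,100)$. The bounds in [6, Theorem 13] are $\frac{\log14}{11}\approx0.346$ and $\rho(2,3)\approx0.406$. We show that neither is tight.

**Theorem 5.** Let $\alpha$ and $\beta$ be the positive roots of
$$\alpha^6+2\alpha^8+2\alpha^{10}+5\alpha^{11}=1,\qquad 3\beta^6+3\beta^7=1.$$
For the binary graph $G(001,100)$,
$$0.3569<-\log\alpha\le C\le-\log\beta<0.3999.$$

*Proof:* Put $u=001$ and $v=100$. For the lower bound we use the following ten strings, all of which are prefixes of the fourteen codewords in [6].

| String | $u$ occurs at | $v$ occurs at |
|---|---|---|
| 001001 | 0, 3 | 2 |
| 0011001001 | 0, 4, 7 | 3, 6 |
| 00110011001 | 0, 4, 8 | 3, 7 |
| 01001001 | 2, 5 | 1, 4 |
| 01001100100 | 2, 6 | 1, 5, 8 |
| 1001001001 | 1, 4, 7 | 0, 3, 6 |
| 10010011001 | 1, 4, 8 | 0, 3, 7 |
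| 10011001 | 1, 5 | 0, 4 |
| 10010100100 | 1, 6 | 0, 5, 8 |
| 10000100001 | 3, 8 | 0, 5 |

For any two rows, the $u$-list of one meets the $v$-list of the other. Two different concatenations of equal length are therefore distinguishable within their first differing blocks. The block lengths give $C\ge-\log\alpha$.

For the upper bound, let $x$ have length at least 9, and put $y_i=\max\{x_i,x_{i+1}\}$. Then $u$ occurs at $i$ exactly when $y_iy_{i+1}=01$, and $v$ occurs at $i$ exactly when $y_iy_{i+1}=10$. The sequence $y$ never contains $010$. Consequently:

- If $y_j=1$, only $u$ can occur at $j-1$, and only $v$ can occur at $j$.
- If $y_j=0$, only $v$ can occur at $j-2$ and $j-1$, and only $u$ can occur at $j$ and $j+1$.

Thus each condition below guarantees that the labeling in its row fits $x$.

| Name | Labeling | Condition |
|---|---|---|
| $z^{(1)}$ | $(u,v,v,u,u,v)$ | $y_1=1,\ y_3=0,\ y_5=1$ |
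| $z^{(2)}$ | $(v,v,u,u,u,v)$ | $y_2=0,\ y_5=1$ |
| $z^{(3)}$ | $(v,u,u,v,u,v)$ | $y_1=0,\ y_3=1,\ y_5=1$ |
| $z^{(4)}$ | $(u,v,v,v,u,u,v)$ | $y_1=1,\ y_4=0,\ y_6=1$ |
| $z^{(5)}$ | $(u,v,u,v,v,u,u)$ | $y_1=1,\ y_3=1,\ y_5=0$ |
| $z^{(6)}$ | $(v,u,u,v,v,u,u)$ | $y_1=0,\ y_5=0$ |

The table directly covers $y_1y_3y_5\in\{000,010,011,101,110\}$. Three values remain.

- If $y_1y_3y_5=001$, then $y_2=0$, and $z^{(2)}$ fits.
- If $y_1y_3y_5=100$, then $y_4=0$. When $y_6=1$, the labeling $z^{(4)}$ fits. When $y_6=0$, nothing occurs at 3, 4 or 5, and $z^{(1)}$ fits.
- If $y_1y_3y_5=111$, then $z^{(2)}$ fits when $y_2=0$. When $y_4=0$, we have $y_6=1$, and $z^{(4)}$ fits. When $y_2=y_4=1$, nothing occurs at 1, 2, 3 or 4, and $z^{(1)}$ fits.

Lemma 4(2) gives $C\le\rho(6,6,6,7,7,7)=-\log\beta$. Substitution shows that $\alpha<0.7808$ and $\beta>0.75795$, which gives the numerical bounds. ∎

## V. Conclusion

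The quasi 2-code of Cao, Chen and Bai achieves the zero-error capacity for all graphs with one edge except for a fraction that decreases exponentially with the memory. For the exceptional graphs it achieves at least a quarter of the capacity.

Two questions remain. The first is the supremum of $C/R$, which Theorems 3 and 4 place between $\log3$ and 4. The second is the exact capacity of $G(001,100)$.
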